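# A Decentralized Conditional Gradient Method with Nearly Optimal Bit Complexity for High-Dimensional LASSO on Time-Varying Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits the nodes of a network must send to minimize a smooth convex average of local functions over a polytope with $m$ listed vertices. The main example is LASSO in dimension $d$, where $m=2d$. The network is a deterministic or random sequence of graphs with spectral gap $1/\chi$, and the nodes share random coins. Let $\kappa=\max\{1,L\rho^2/\varepsilon\}$, where $L$ is the smoothness constant, $\rho$ the diameter of the polytope and $\varepsilon$ the accuracy. Our method takes $\tilde O(\chi\min\{\kappa,\sqrt{m\kappa}\})$ rounds with messages of $\tilde O(1+m/\kappa)$ bits, so each node broadcasts $\tilde O(\chi(m+\sqrt{m\kappa}))$ bits. For LASSO with $d\ge\kappa$ this is $\tilde O(\chi d)$: up to logarithms, the whole optimization costs as much as averaging one gradient by gossip. A lower bound $\Omega(\chi d)$ on random two-node networks shows that, in this regime, the bound is optimal in the worst case up to logarithms.

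## Introduction

The conditional gradient method, or Frank–Wolfe algorithm [1, 2], minimizes a convex function $f$ over a compact convex set $D$ by the iteration
$$
v_t\in\arg\min_{v\in D}\langle\nabla f(x_t),v\rangle,\qquad x_{t+1}=x_t+\tfrac{2}{t+2}(v_t-x_t).
$$
It reaches accuracy $\varepsilon$ in $O(\kappa)$ steps. On the $\ell_1$ ball each step is described by one index and one sign, which makes the method attractive for LASSO in high dimension.

This economy is lost when $f$ is an average of functions held by different nodes. The decentralized method of Wai, Lafond, Scaglione and Moulines [3] finds $v_t$ by tracking the average gradient. Vedernikov, Rogozin and Gasnikov [4] extended it to deterministic and random time-varying graphs and tested it on LASSO. Their bound is $O(\chi\kappa)$ rounds, and every message contains $d$-dimensional vectors.

We show that almost all of this traffic is unnecessary. The table compares the bounds on the $\ell_1$ ball, without logarithmic factors.

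| Method | Rounds | Message length | Total per node |
|---|---|---|---|
| Decentralized Frank–Wolfe [4] | $\chi\kappa$ | $d$ | $\chi d\kappa$ |
| Accelerated method [5] with multi-step consensus | $\chi\sqrt\kappa$ | $d$ | $\chi d\sqrt\kappa$ |
| Theorem 1 (shared coins) | $\chi\min\{\kappa,\sqrt{d\kappa}\}$ | $1+d/\kappa$ | $\chi(d+\sqrt{d\kappa})$ |
| Lower bound, Theorem 2 (random network) | | | $\chi d$ |

For $d\ge\kappa$ the accuracy therefore enters the total only through logarithms. For LASSO we need bounded data, but no assumption on the design, the sample size or the similarity of the local data sets.

**Earlier work.** The bit complexity of convex optimization was introduced by Tsitsiklis and Luo [6], whose cutting-plane protocol sends $\tilde O(d^2)$ bits. For our class and a fixed number of nodes, the best previous bound we know is $\tilde O(d\min\{\sqrt\kappa,d\})$. Theorem 1 improves it by a polynomial factor for $1\ll\kappa\ll d^3$.

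Other savings rely on a different setting. Independent gradient compression helps when there are many nodes [7]. One-shot LASSO estimators send $O(d)$ numbers under statistical assumptions [8]. Data sketches multiply $d$ by a sketch size that grows as the error decreases; see the discussion in [9]. In [10] the atoms are distributed, rather than the summands. Sending selected gradient coordinates was already proposed in [3].

The closest results are the accelerated directional searches of Vorontsova, Gasnikov and Gorbunov [11] and of Dvurechensky, Gorbunov and Gasnikov [12]. They use $\tilde O(\sqrt{dLR^2/\varepsilon})$ directional derivatives for *unconstrained* problems, with Euclidean $L$ and an $\ell_1$ distance $R$ to the solution. There the gradient vanishes at the solution, and so does the noise of a one-dimensional measurement. With an active constraint the noise persists. Overcoming this is the main step of our proof.

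We use several known tools: coupling of descent and mirror steps by a line search [13, 14], away steps [15], inexact vertex selection [16], random-sign sketches [17, 18], exponential weights [19] and quantized gossip [20]. Sketching slacks in the scale of a weighted barrier is an idea from interior-point methods [21]. The lower bound is a standard reduction from set disjointness.

## 1. Decentralized optimization

### 1.1. Problem statement

There are $N$ nodes, and node $i$ can evaluate the gradient of a differentiable function $f_i$. The problem is
$$
\min_{x\in D} f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad D=\operatorname{conv}\{a_1,\dots,a_m\}\subset\mathbb R^d,\quad m\ge2 .
$$
We denote the optimal value by $f^*$.

**Assumption 1.** In some norm $\|\cdot\|$ the diameter of $D$ is at most $\rho$. For all $x,y\in D$ and all $i,j$,
$$
0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2,\qquad |\langle\nabla f_i(x),a_j-x\rangle|\le G .
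$$

Only the average has to be convex and smooth. The constant $G$ will appear only inside logarithms. We fix an accuracy $\varepsilon\in(0,G)$ and a failure probability $\beta\in(0,1)$. All nodes know the vertices and the numerical parameters, and they share a source of random coins. Local arithmetic is exact, but messages are finite bit strings.

### 1.2. Communication matrix

In round $t$ each node broadcasts one message to its neighbors in a graph $(V,E^t)$. Node $i$ knows row $i$ of a matrix $W^t$. Put $\Pi=\frac1N\mathbf 1\mathbf 1^\top$.

**Assumption 2.** The sequence $(E^t,W^t)$ is independent of the coins, and for some $\lambda\in[0,1)$ and every $t$:

1. $W^t_{ik}=0$ if $i\ne k$ and $(i,k)\notin E^t$;
2. $W^t\mathbf 1=\mathbf 1$ and $\mathbf 1^\top W^t=\mathbf 1^\top$;
3. $\mathbb E\big[\|(W^t-\Pi)y\|_2\mid W^0,\dots,W^{t-1}\big]\le\lambda\|y\|_2$ for all $y\in\mathbb R^N$.

We write $\chi=1/(1-\lambda)$. The assumption covers both regimes of [4]: deterministic sequences and independently drawn random matrices.

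### 1.3. Construction of the algorithm

All nodes run identical copies of one algorithm and use the network only to average scalars. The parameters are
$$
K=\max\{16m,8\kappa\},\quad M=\sqrt{mK},\quad \delta=(m/K)^{1/4},\quad n=\max\{1,\lfloor m/(8\kappa)\rfloor\},
$$
$$
\Gamma=\max\{K,\ 7G/\varepsilon,\ N\chi/\beta\},\quad \ell=\ln\Gamma,\quad \tau=\Gamma^{-7},\quad \Lambda=\frac{20\ell}{\delta},\quad \gamma=\frac1{200\Lambda^2}.
$$
The notation $\tilde O$ hides powers of $\ell$. We have $\Gamma\ge32$ and
$$
\delta\le\tfrac12,\qquad M\delta^2=m,\qquad M\delta^{-2}=K,\qquad 8\kappa n\le K,\qquad n<m. \tag{1}
$$
If $n>1$, then $\delta=\frac12$ and $8\kappa n\le m$.

**Phases and queries.** The algorithm works in phases, each with a scale $\mu\ge\varepsilon/7$. Let $\Delta$ be the probability simplex in $\mathbb R^m$. For $p\in\Delta$ put
$$
x(p)=\sum_jp_ja_j,\qquad h(p)=\frac{f(x(p))}{\mu},\qquad g_j(p)=\frac{\langle\nabla f(x(p)),a_j-x(p)\rangle}{\mu}.
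$$
We call $g_j$ the *price* of vertex $j$, and write $h^*=f^*/\mu$. By Assumption 1, $|g_j|\le\Gamma$. If $p'=p+\sum_js_j(e_j-p)$ lies in $\Delta$, then
$$
0\le h(p')-h(p)-\langle s,g(p)\rangle\le\tfrac72\kappa\|s\|_1^2. \tag{2}
$$
Taking for $s$ a minimizer $p^*$ of $h$ gives
$$
h(p)-h^*\le-\langle p^*,g(p)\rangle\le\Gamma. \tag{3}
$$

A *query* specifies $p\in\Delta$ and $c\in[-1,1]^m$. It returns $\langle c,g(p)\rangle$ with an arbitrary error of at most $\tau$. This number is an average of $N$ locally known scalars. A *batch* consists of at most $n$ queries at one point.

**The barrier.** For $p$ with positive entries define
$$
F(p)=h(p)-\frac1m\sum_j\ln p_j,\qquad b_j=\frac1{mp_j},\qquad r_j=g_j+1-b_j,\qquad w_j=\frac1\delta+\delta b_j\ge2 .
$$
The *residual* $r_j$ is the derivative of $F$ in the direction $e_j-p$. Since $b$ is known, queries also measure linear combinations of residuals.

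Call $j$ *violated* if $|r_j|\ge w_j/2$. To *correct* a set $I$ of violated indices is to make the step
$$
p\leftarrow p+\sum_{j\in I}s_j(e_j-p),\qquad s_j=-\frac{\operatorname{sign}r_j}{8Mw_j}.
$$

The barrier plays two roles. First, $b_j-1$ is a prediction of the price $g_j$ that costs no communication, and correcting a poor prediction decreases $F$. Second, the noise in our estimate of $r_j$ will grow with $b_j$, but so does the margin $g_j-r_j$. Over many iterations the margin absorbs the noise.

**Calm groups.** Given positive vectors $\pi,z\in\mathbb R^m$ and a group of indices $J$, write $\pi(J)=\sum_{j\in J}\pi_j$, and similarly $z(J)$. Put
$$
\nu(J)^2=\frac1{\pi(J)}\sum_{j\in J}\pi_j\frac{r_j^2}{w_j^2},\qquad \omega(J)=\frac1{z(J)}\sum_{j\in J}z_j(r_j+2\delta w_j).
$$
The group is *calm* if $\nu(J)\le6$ and $\omega(J)\ge0$. The procedure Test of Lemma 3 either declares $J$ calm, or returns a violated index $j\in J$ and the sign of $r_j$. For a calm group of any size we will record just one random projection.

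**Algorithm 1 (one phase).** The input is $q\in\Delta$. Set $p=(1-1/\Gamma)q+\mathbf 1/(m\Gamma)$ and $A=0$. Set $S_j=1$ and $H_j=0$ for all $j$. While $A<1$, perform the following iteration.

1. While some $b_j>4\Gamma$, correct $\{j\}$. Here $r_j<0$, so no query is needed.
2. Let $z\in\Delta$ be given by $z_j\propto S_j^{-1}\exp(-\Lambda H_j/S_j)$. Move $p$ towards $z$ by the line search of Lemma 2.
3. Choose $\alpha>0$ so that the numbers $\pi_j=\min\{1,\alpha w_j/(\gamma S_j)\}$ sum to $n$. Cut $1,\dots,m$ greedily into maximal consecutive groups with $\pi(J)\le1$. Set $I=\varnothing$.
4. Make passes until $|I|\ge n/2$ or no unprocessed group remains. A pass treats all unprocessed groups in parallel.
   - For a singleton $\{j\}$, query $g_j$. If the measured residual is below $-\frac34w_j$, call the singleton *bad* and add $j$ to $I$.
   - For a larger group, run Test. If it returns an index, add the index to $I$ and replace the group by its two halves, both unprocessed.
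5. Perform the first applicable action.
   - **(a)** If $|I|\ge n/2$, correct a set of $\lceil n/2\rceil$ indices from $I$.
   - **(b)** If some singleton $\{j\}$ has measured price below $-5$, make the Frank–Wolfe step $p\leftarrow p+(e_j-p)/(8\kappa)$.
   - **(c)** Otherwise *record* $p$ with weight $\alpha$, as follows. Draw fresh independent uniform signs $u_1,\dots,u_m$. For each group $J$ declared calm, measure $\xi_J=\sum_{k\in J}u_k\sqrt{\pi_k}\,r_k/w_k$, obtaining $\hat\xi_J$, and set
$$
H_j\leftarrow H_j+\alpha\Big(\frac{u_jw_j}{\sqrt{\pi_j}}\,\hat\xi_J+2\delta w_j+1\Big),\qquad j\in J .
$$
Then set $S_j\leftarrow S_j+\alpha w_j$ for every $j$ except the bad singletons, and set $A\leftarrow A+\alpha$.

The output $\bar p$ is the weighted average of the recorded points.

If $n=1$, step 3 produces the single group $\{1,\dots,m\}$ and step 4 makes one pass. Singletons are therefore processed only when $n>1$, and then $\delta=\frac12$. A bad singleton has $r_j\le-w_j/2$, and any other processed singleton has $r_j\ge-w_j$.

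## 2. Theoretical bounds

### 2.1. Upper bound

**Theorem 1.** Let Assumptions 1 and 2 hold, and let the nodes share random coins. There is a decentralized algorithm after which, with probability at least $1-\beta$, all nodes hold the same point $x\in D$ with $f(x)-f^*\le\varepsilon$. It uses
$$
O\big(\chi\min\{\kappa,\sqrt{m\kappa}\}\,\ell^{10}\big)\ \text{ rounds with messages of }\ O\big((1+m/\kappa)\,\ell\big)\ \text{ bits}.
$$
Each node broadcasts $\tilde O(\chi(m+\sqrt{m\kappa}))$ bits in total and evaluates $\tilde O(\min\{\kappa,\sqrt{m\kappa}\})$ gradients.

Lemmas 1–5 analyze one phase in terms of queries. Section 2.2 implements the queries on the network and completes the proof.

**Lemma 1.** Correcting a set $I$ of at most $n$ violated indices keeps $p$ positive and in $\Delta$, and decreases $F$ by at least $|I|/(32M)$. An index with $b_j>4\Gamma$ is violated and has $r_j<0$. Step 5(b) decreases $F$ by at least $n/M$.

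*Proof.* Put $s_j=0$ outside $I$. By (1),
$$
|s_j|\le\frac1{8M\delta b_j}=\frac{\delta p_j}8\le\frac{p_j}{16}.
$$
The new coordinates are $p'_j=p_j(1+t_j)$, where $t_j=s_j/p_j-\sum_ks_k$. They sum to one, and $|t_j|\le1/8$. We combine (2) with the inequalities $-\ln(1+t_j)\le-t_j+t_j^2$ and $t_j^2\le2s_j^2/p_j^2+2\|s\|_1^2$:
$$
F(p')-F(p)\le\langle s,r\rangle+\big(\tfrac72\kappa+2\big)\|s\|_1^2+2m\sum_jb_j^2s_j^2 .
$$
Here $\|s\|_1^2\le n\|s\|_2^2$. By (1), $(\frac72\kappa+2)n\le K$ and $K+mb_j^2\le Mw_j^2$. Hence
$$
F(p')-F(p)\le\sum_{j\in I}\big(s_jr_j+2Mw_j^2s_j^2\big)\le|I|\Big(-\frac1{16M}+\frac1{32M}\Big).
$$

If $b_j>4\Gamma$, then $r_j+w_j/2\le\Gamma+1+\frac1{2\delta}-\frac34b_j<0$, because $1/\delta\le\Gamma$.

In step 5(b) we have $n>1$, the true price is at most $-4$, and the step size is $s=1/(8\kappa)$. The barrier grows by at most $-\ln(1-s)\le2s$. So $F$ changes by at most $-4s+\frac72\kappa s^2+2s\le-s$, and $s\ge n/m\ge n/M$. ∎

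**Lemma 2.** Let $z\in\Delta$, and let $b_j(p)\le4\Gamma$ for all $j$. With $O(\ell)$ queries one can find $p'$ on the segment $[p,z]$ such that
$$
F(p')\le F(p),\qquad\langle z,r(p')\rangle\ge-1,\qquad b_j(p')\le32\Gamma^2\ \text{ for all }j .
$$

*Proof.* For $0\le s\le\bar s:=1-1/(8\Gamma)$, let $p^s=p+s(z-p)$. Then $p^s_j\ge p_j/(8\Gamma)$, which gives the last inequality. One query measures
$$
\psi(s):=\langle z,r(p^s)\rangle=(1-s)\frac{d}{ds}F(p^s)=(1-s)\frac d{ds}h(p^s)+1-\frac1m\sum_j\frac{z_j}{p^s_j}.
$$
The derivative $\frac d{ds}h(p^s)=\langle g(p^s),z-p\rangle$ is at most $2\Gamma$ in absolute value, and it is $7\kappa$-Lipschitz by Assumption 1. Also $p^s_j\ge1/(32m\Gamma^2)$. Thus $\psi$ is Lipschitz with constant $\Gamma^{O(1)}$. Since $p_j^{\bar s}\ge\bar sz_j$,
$$
\psi(\bar s)\ge-\tfrac14+1-1/\bar s\ge-\tfrac38 .
$$

If the measured value of $\psi(0)$ is at least $-\frac34$, keep $p$. Otherwise bisect $[0,\bar s]$. A midpoint with measured value below $-\frac34$ becomes the left endpoint, and one with measured value above $-\frac14$ becomes the right endpoint. Any other midpoint is accepted.

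Throughout the bisection, $\psi\le-\frac58$ at the left endpoint and $\psi\ge-\frac38$ at the right endpoint. By the Lipschitz bound, some point $s$ is accepted within $O(\ell)$ steps. It satisfies $-1\le\psi(s)<0$, and convexity of $F$ gives $F(p^s)\le F(p)$. ∎

Since $2\delta w_j\ge2$, Lemma 2 ensures $\omega(\{1,\dots,m\})\ge1$ after step 2. Every call of Test in Algorithm 1 therefore satisfies the hypothesis of the next lemma.

**Lemma 3.** Suppose that $\delta=\frac12$ or $\omega(J)\ge1$. For any fixed $c>0$, Test can be implemented with $O(\ell^4)$ queries and error probability at most $\Gamma^{-c}$.

*Proof.* Let $k_0=\lceil\log_2m\rceil$. Both $\omega(J)$ and $\nu(J)^2$ are weighted means of their values on the two halves of $J$.

First measure $\omega(J)$. If the result is below $\frac14$, the hypothesis forces $\delta=\frac12$. In this case pass repeatedly to the half with the smaller measured value of $\omega$. Each halving increases the true value by at most $2\tau$. The final index satisfies
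$$
r_j+w_j\le\tfrac14+(2k_0+1)\tau\le1\le w_j/2,
$$
so it is violated and $r_j<0$.

If the result is at least $\frac14$, then $\omega(J)\ge0$, and we turn to $\nu$. We use the following bound of Achlioptas [22]. For a fixed vector $v$, independent uniform sign vectors $u^1,\dots,u^k$ and $\eta\in(0,1)$,
$$
\Pr\Big(\Big|\frac1k\sum_{l=1}^k\langle u^l,v\rangle^2-\|v\|_2^2\Big|>\eta\|v\|_2^2\Big)\le2e^{-k\eta^2/12}.
$$
Apply it with $\eta=1/(4k_0)$ and $v_j=\sqrt{\pi_j/\pi(J)}\,r_j/w_j$ for $j\in J$. Each inner product is one query. Let $\hat\nu$ be the root mean square of $k=O(\ell^3)$ answers. Except with probability $\Gamma^{-c-1}$,
$$
|\hat\nu-\nu|\le\eta\nu+\tau\le\eta(\nu+1).
$$

If $\hat\nu\le4$, then $\nu+1\le5/(1-\eta)<7$, and we declare $J$ calm. Otherwise $\nu+1\ge5/(1+\eta)\ge4$. Then pass repeatedly to the half with the larger estimate, using fresh signs each time. A halving multiplies $\nu+1$ by at least $(1-\eta)/(1+\eta)\ge1-2\eta$. At the final index,
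$$
|r_j|/w_j+1\ge4(1-2\eta k_0)=2 .
$$
So $j$ is violated, and one more query gives the sign of $r_j$. At most $2k_0+1\le\Gamma$ estimates are made. ∎

**Lemma 4.** Let $h(q)-h^*\le14$. As long as Test makes no error, the following statements hold.

1. The number of records is at most $T-1$, where $T=10^6(M/n)\ell^3$. There are $O((M/n)\ell)$ other iterations.
2. At each record, $w_j/\sqrt{\pi_j}\le1/\tau$ for all $j$.
3. Each iteration uses $O(\ell^5)$ batches.

*Proof.* By convexity and (3), the initial point has $h(p)\le h^*+15$. Its barrier is at most $\ln(m\Gamma)\le2\ell$. The function $F$ is at least $h^*$ and never increases. By Lemma 1, steps 5(a) and 5(b) each decrease it by at least $n/(64M)$. They occur at most $64(15+2\ell)M/n$ times.

After step 2 we have $w_j\le17\Gamma^2$. Therefore, while $A<1$,
$$
1\le S_j\le1+17\Gamma^2A\le\Gamma^3 .
$$
At a record there are fewer than $n/2$ bad singletons, so the other indices have total $\pi$-mass at least $n/2$. For each of them, $\ln S_j$ increases by at least $\ln(1+\gamma\pi_j)\ge\gamma\pi_j/2$. So each record increases $\sum_j\ln S_j$ by at least $\gamma n/4$. This sum is at most $3m\ell$ before any record. The number of records is thus at most
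$$
1+\frac{12m\ell}{\gamma n}=1+960000\,\frac Mn\,\ell^3\le T-1 .
$$

Some index $k$ has $\pi_k\ge1/m$, so $\alpha/\gamma\ge S_k/(mw_k)\ge\Gamma^{-4}$. It follows that $\pi_j\ge\Gamma^{-7}$ for every $j$. Together with $w_j\le\Gamma^3$, this proves the second claim.

Any two consecutive groups from step 3 have total mass above one, so the first pass has fewer than $2n$ groups. The groups split in one pass are disjoint and return distinct indices. Hence every later pass has fewer than $n$ groups. There are $O(\ell)$ passes, each using $O(\ell^4)$ batches. The line search and the record use $O(\ell)$ further batches. ∎

The next lemma is the core of the argument. It shows that the weighted average of every price is bounded below by a constant, although individual recorded points may have very negative prices.

**Lemma 5.** Let $h(q)-h^*\le14$. The probability that Test makes no error and $h(\bar p)-h^*>7$ is at most $\Gamma^{-2}$.

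*Proof.* For the analysis, stop the process at the first error of Test. At a record, the indices are partitioned into calm groups and singletons. Condition on everything that happened before the signs $u$ are drawn. Primes denote values after the record.

*The estimates.* Let $J$ be a calm group, and put $v_k=\sqrt{\pi_k}\,r_k/w_k$ for $k\in J$. Then $\|v\|_2=\nu(J)\sqrt{\pi(J)}\le6$. For $j\in J$,
$$
\tilde r_j:=\frac{u_jw_j}{\sqrt{\pi_j}}\,\xi_J=r_j+\frac{w_j}{\sqrt{\pi_j}}\sum_{k\in J\setminus\{j\}}u_ju_kv_k .
$$
By Lemma 4, replacing $\xi_J$ by $\hat\xi_J$ changes this quantity by at most one. Hence, whatever the query errors are,
$$
\alpha(\tilde r_j+2\delta w_j)\le H_j'-H_j\le\alpha(\tilde r_j+2\delta w_j+2). \tag{4}
$$

Let $Z_j$ be the sum of $\alpha(\tilde r_j-r_j)$ over the past records at which $j$ was in a calm group. Define
$$
\varphi_j=e^{-\Lambda H_j/S_j},\qquad\zeta_j=e^{\Lambda Z_j/S_j},\qquad\Phi=\sum_j(\varphi_j+\zeta_j).
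$$
We claim that
$$
\mathbb E\,\Phi'\le\Phi+2m. \tag{5}
$$

*One record.* Let $j$ belong to a calm group $J$. Since $|J|\ge2$ and $\pi(J)\le1$, we have $\pi_j<1$. Thus $\alpha w_j/S_j=\gamma\pi_j$ and $S'_j/S_j=1+\gamma\pi_j$. Put $\theta_j=\Lambda\gamma\sqrt{\pi_j}$, so that $\theta_j^2=\gamma\pi_j/200$. Put also
$$
y_j=\frac{\Lambda\alpha}{S_j}(r_j+2\delta w_j)=\theta_j\big(v_j+2\delta\sqrt{\pi_j}\big),\qquad
Y_j=\frac{\Lambda\alpha}{S_j}(\tilde r_j-r_j)=\theta_j\sum_{k\ne j}u_ju_kv_k .
$$
Then $|y_j|\le7\theta_j\le\frac12$. The products $u_ju_k$ with $k\ne j$ are independent uniform signs, so $\mathbb Ee^{\pm Y_j}\le e^{18\theta_j^2}$. We have $e^{-y}\le(1-y)e^{y^2}$ for $|y|\le\frac12$, and $e^{67\theta_j^2}\le1+\gamma\pi_j$. Therefore
$$
\mathbb Ee^{-y_j-Y_j}\le(1-y_j)\frac{S'_j}{S_j},\qquad\mathbb Ee^{Y_j}\le\frac{S_j'}{S_j}.
$$

Now use the inequality $X^a\le aX+1$, valid for $X\ge0$ and $0<a\le1$, with $a=S_j/S'_j$. By (4),
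$$
\varphi_j'\le\frac{S_j}{S_j'}\,\varphi_je^{-y_j-Y_j}+1,\qquad\zeta_j'\le\frac{S_j}{S'_j}\,\zeta_je^{Y_j}+1 .
$$
Hence $\mathbb E\varphi_j'\le\varphi_j(1-y_j)+1$ and $\mathbb E\zeta'_j\le\zeta_j+1$. Since $z_j\propto\varphi_j/S_j$, the sum $\sum_{j\in J}\varphi_jy_j$ is a positive multiple of $\omega(J)$, which is nonnegative.

For a singleton, $H_j$ and $Z_j$ do not change and $S_j$ does not decrease. The same elementary inequality gives $\varphi'_j\le\varphi_j+1$ and $\zeta'_j\le\zeta_j+1$. Summing over all indices proves (5).

*The averaged prices.* Initially $\Phi=2m$. By (5) and Lemma 4, the final value satisfies
$$
\mathbb E\Phi\le2mT\le10^6\,\Gamma^2\ell^3\le\Gamma^8 .
$$
So $\Phi\le\Gamma^{10}$ except with probability $\Gamma^{-2}$. On this event $-H_j$ and $Z_j$ are both at most $10\ell S_j/\Lambda=\delta S_j/2$. Consequently
$$
H_j-Z_j\ge-\delta S_j\qquad\text{for all }j. \tag{6}
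$$

We next check that at every record and for every $j$,
$$
\alpha(g_j+6)\ \ge\ (H'_j-H_j)-(Z_j'-Z_j)+\delta(S_j'-S_j). \tag{7}
$$
Since $3\delta w_j=3+3\delta^2b_j\le3+b_j$, we have
$$
g_j+6=r_j+5+b_j\ge(r_j+2\delta w_j+2)+\delta w_j .
$$
There are three cases.

- If $j$ is in a calm group, (7) follows from this inequality and (4).
- If $\{j\}$ is a singleton that is not bad, then $r_j\ge-w_j=-2\delta w_j$, and (7) follows again.
- If $\{j\}$ is a bad singleton, the right side of (7) is zero. Step 5(b) was not taken, so $g_j\ge-6$.

Sum (7) over the recorded points $p^t$, whose weights are $\alpha_t$. By (6) and $A\ge1$,
$$
\sum_t\alpha_tg_j(p^t)\ge-6A+H_j-Z_j+\delta(S_j-1)\ge-6A-\delta\ge-7A .
$$
Finally, convexity and (3) give
$$
h(\bar p)-h^*\le-\frac1A\sum_jp_j^*\sum_t\alpha_tg_j(p^t)\le7 .\qquad∎
$$

### 2.2. Deterministic and random communication matrices

The copies of the algorithm stay identical only if all nodes obtain exactly the same answer to each query. Rounding to a common randomly shifted grid achieves this.

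**Lemma 6.** Let Assumption 2 hold. Suppose that node $i$ holds $y_i\in[-Y,Y]$, and let $\sigma\in(0,Y]$ and $\beta'\in(0,1)$. Put $\ell'=\ln(8N\chi Y/(\sigma\beta'))$. In $O(\chi\ell')$ rounds with messages of $O(\ell')$ bits, all nodes can obtain the same number within $\sigma$ of the average, with probability at least $1-\beta'$.

*Proof.* In each round the nodes round their values to multiples of $\sigma_0=\sigma\beta'/(16\chi\sqrt N)$ and send the rounded values $\tilde y$. They then update $y\leftarrow y+(W^t-I)\tilde y$, where $I$ is the identity matrix. This preserves the average. The deviation $e=y-\Pi y$ becomes
$$
(W^t-\Pi)e+(W^t-\Pi)(\tilde y-y)-(I-\Pi)(\tilde y-y).
$$
By Assumption 2, after $k$ rounds,
$$
\mathbb E\|e\|_2\le\lambda^k\sqrt NY+2\chi\sqrt N\sigma_0 .
$$
For $k=\lceil\chi\ell'\rceil$ this is at most $\sigma\beta'/4$. At all earlier times it is at most $2\sqrt NY$. By Markov's inequality and a union bound, all transmitted values fit in $O(\ell')$ bits except with probability $\beta'/2$.

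The nodes now shift the grid $\sigma\mathbb Z$ by a common uniform offset, and each outputs the midpoint of its cell. A grid point separates two of the values with probability at most $2\mathbb E\|e\|_2/\sigma\le\beta'/2$. Otherwise all the values, and hence their average, lie in one cell. ∎

*Proof of Theorem 1.* Let $P=\lceil\log_2(G/\varepsilon)\rceil\le2\ell$. Run Algorithm 1 with the scales $\mu_k=2^{P-k}\varepsilon/7$ for $k=1,\dots,P$. The first phase starts from the uniform vector, and each later phase starts from the previous output.

The initial error is at most $G\le14\mu_1$. A successful phase $k$ leaves an error of at most $7\mu_k$, which is the bound $14\mu_{k+1}$ needed by the next phase. The final error is at most $7\mu_P=\varepsilon$.

By Lemma 4, the phases use $O((M/n)\ell^9)$ batches in total. We abort the run if this budget is exceeded. A batch requires one gradient at each node. Its queries are answered in parallel by Lemma 6, applied to
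$$
y_i=\sum_jc_j\langle\nabla f_i(x(p)),a_j-x(p)\rangle,\qquad Y=mG,\qquad\sigma=\varepsilon\tau/7,\qquad\beta'=\Gamma^{-c},
$$
followed by division by $\mu$. Thus a batch takes $O(\chi\ell)$ rounds with messages of $O(n\ell)$ bits.

There are $\Gamma^{O(1)}$ queries and calls of Test. For a large enough constant $c$, all averagings and all calls of Test succeed except with probability $1/(2\Gamma)\le\beta/2$.

To apply Lemma 5, consider the run in which every failed averaging is replaced by an exact answer. All its queries are valid, and it coincides with the true run when no averaging fails. The exceptional events of Lemma 5 have total probability at most $2\ell\,\Gamma^{-2}\le\beta/2$.

Finally, the definitions give
$$
M=O(m+\sqrt{m\kappa}),\qquad n=O(1+m/\kappa),\qquad M/n=O(\min\{\kappa,\sqrt{m\kappa}\}).\qquad∎
$$

Answering the queries of a batch one at a time gives a version for links of very low bandwidth.

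**Corollary 1.** Under the hypotheses of Theorem 1, accuracy $\varepsilon$ is reached with probability at least $1-\beta$ in $\tilde O(\chi(m+\sqrt{m\kappa}))$ rounds with messages of $O(\ell)$ bits.

Each query is a directional derivative of $f$. The case $N=1$ therefore gives a constrained counterpart of [11, 12].

**Corollary 2.** Under Assumption 1, an $\varepsilon$-minimizer of $f$ on $D$ can be found with probability at least $1-\beta$ from $\tilde O(m+\sqrt{m\kappa})$ directional derivatives of $f$.

## 3. The LASSO problem

Suppose that node $i$ holds $k_i$ observations $(X_i,y_i)$ with all entries in $[-1,1]$. The constrained LASSO problem is
$$
\min_{\|x\|_1\le R}\ \frac1N\sum_{i=1}^N\frac1{2k_i}\|X_ix-y_i\|_2^2. \tag{8}
$$
Assumption 1 holds in the $\ell_1$ norm with $m=2d$, $L=1$, $\rho=2R$ and $G=2R(R+1)$. By Theorem 1, each node broadcasts
$$
\tilde O\big(\chi(d+R\sqrt{d/\varepsilon})\big)
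$$
bits, whatever the number of observations. We now show that the first term is necessary.

**Theorem 2.** Let $R=1$, let $d$ be sufficiently large, and split an even number of nodes into two equal halves. Fix any distribution of graph sequences that is independent of the data and the coins. Consider a protocol with shared coins and unlimited local computation that runs for $T$ rounds with $B$-bit messages. Suppose that on every instance of (8), node 1 outputs a feasible point with error at most $1/32$, with probability at least $9/10$. Then
$$
B\,Q=\Omega(d),
$$
where $Q$ is the expected number of edges between the halves, summed over the $T$ rounds. In particular, for every $\chi\ge1$ there is a random two-node network satisfying Assumption 2 on which $BT=\Omega(\chi d)$.

*Proof.* We use the set disjointness theorem [23, 24]. If two players with shared coins hold sets $U_1,U_2\subset\{1,\dots,d\}$, then deciding whether the sets intersect, with success probability $2/3$ on every input, requires $\Omega(d)$ bits.

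Give each node of half $k\in\{1,2\}$ a single observation, with feature vector $\mathbf 1_{U_k}$ and response $1$. Then
$$
f(x)=\frac14\sum_{k=1}^2\big(\langle\mathbf 1_{U_k},x\rangle-1\big)^2\ge\frac18\big(2-\langle\mathbf 1_{U_1}+\mathbf 1_{U_2},x\rangle\big)^2 .
$$
If the sets intersect, then $f^*=0$. A feasible point with $f(x)\le1/32$ then satisfies
$$
\tfrac32\le\langle\mathbf 1_{U_1}+\mathbf 1_{U_2},x\rangle\le1+\sum_{j\in U_1\cap U_2}|x_j| .
$$

The players draw the graphs from their shared coins, and each simulates one half. They answer "disjoint" if there are more than $10Q$ crossing edges, which has probability at most $1/10$.

Otherwise they finish the simulation, exchanging at most $20BQ$ bits. The player who simulates node 1 draws four independent indices with probabilities proportional to $|x_j|$, or none if $x=0$. With $O(\log d)$ further bits the players check whether one of these indices lies in both sets, and they answer accordingly.

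They never err on disjoint sets. On intersecting sets they succeed with probability at least $\frac8{10}\cdot\frac{15}{16}=\frac34$. Hence $20BQ+O(\log d)=\Omega(d)$.

For the last claim take $N=2$. Independently in each round, with probability $1/\chi$, let the edge be present and $W^t=\Pi$. Otherwise let $W^t$ be the identity. Assumption 2 holds with $\lambda=1-1/\chi$, and $Q=T/\chi$. ∎

**Corollary 3.** Consider problem (8) with $R=1$ and $1/d\le\varepsilon\le1/32$, shared coins and success probability $9/10$. In the worst case over networks satisfying Assumption 2, the least possible product of the number of rounds and the message length is $\chi d$, up to powers of $\log(N\chi d)$. The lower bound is attained with two nodes.

## 4. Conclusion

We have given a decentralized conditional gradient method for polytopes with listed vertices, on deterministic and random time-varying networks with shared coins. Up to logarithms it needs no more rounds than the method of [4]. On the $\ell_1$ ball it shortens the messages from $d$ numbers to $\tilde O(1+d/\kappa)$ bits. This determines the worst-case bit complexity of decentralized LASSO in the regime $d\ge1/\varepsilon$, up to logarithmic factors.

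Three questions remain open. We have not proved that the term $\sqrt{d\kappa}$ is necessary when $d\ll\kappa$. We do not know whether $\tilde O(\chi d)$ bits can be combined with the $\tilde O(\chi\sqrt\kappa)$ rounds of accelerated methods. Finally, our constants and logarithmic powers are large, and a practical version of the method would have to reduce them.
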